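# Optimal Posted Prices for Crowdsourcing with Many Task Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester with a budget often needs several types of microtasks in fixed proportions. The types then compete for the same workers, and their prices must be learned together. We show that learning $d$ prices costs only a factor $\sqrt{\log d}$ more regret than learning one. For any unknown population of workers who treat tasks as substitutes, our posted-price mechanism has regret $O(\sqrt{\mathrm{OPT}\log 2d})$ against the best fixed menu of prices, where OPT is the revenue of that menu. The mechanism needs no price range, price grid, smoothness or concavity. We prove a matching lower bound. We also show that the choice of benchmark is essential: against the best dynamic policy, any regret bound $f(d)N^{1-\alpha}$ for $N$ workers requires $f(d)$ to be exponential in $d$.

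## 1 Introduction

In microtask crowdsourcing, a requester offers prices to arriving workers and observes only what they accept. Hu and Zhang [2017] identified the structure that makes a single price easy to learn. The supply of willing workers rises with the price, the number of affordable workers falls, and the best price lies where the two curves cross. Their mechanism searches for this crossing and needs no prior price range. They also remark that a mixture of prices can earn more, but should be much harder to learn.

Real jobs rarely consist of one type of task. A balanced dataset needs labels in each of many languages, a sensing campaign needs readings from each location, and a workflow needs every stage completed. The requester must then post a *menu* with one price per type. Raising one price draws workers away from the other types, so the prices cannot be learned separately.

Existing approaches leave two gaps. Firstly, bandit algorithms treat each menu on a grid as an arm, so their regret is exponential in the number $d$ of types. The polynomial bounds we know of either assume a smooth, concave market or concern welfare, where payments cancel. Secondly, the crossing argument compares two numbers, whereas menus are only partially ordered.

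In this paper, we show that the crossing principle extends to every dimension at almost no cost. Our results are as follows.

- We give a deterministic mechanism with regret $O(\sqrt{\mathrm{OPT}\log 2d})$ against the best fixed menu (Theorem 2). The constant is absolute. Workers' costs may be arbitrarily correlated, discrete or unbounded.
- We prove that this rate is optimal up to a constant, jointly in OPT and $d$ (Theorem 8).
- We prove a strong form of Hu and Zhang's remark. Competing with mixtures of menus costs a factor exponential in $d$ (Theorem 10), compared with $\sqrt{\log d}$ for fixed menus.

The main idea is that, with substitutes, the money a mechanism has been saving bounds its distance from the best menu in all $d$ coordinates at once. The savings therefore tell it how far to explore, and they also pay for the exploration.

## 2 Related Work

Budgeted posted pricing with one task type was studied by Badanidiyuru *et al.* [2012], Singla and Krause [2013], and Hu and Zhang [2017]. The last two papers give instance-dependent bounds on a price grid. Our bounds are worst-case and use real prices, so for $d=1$ the guarantees are incomparable. Bandits with knapsacks [Badanidiyuru *et al.*, 2013] give regret $\tilde O(N/B^{1/4})$ against the best dynamic policy for one type, budget $B$ and prices in $[0,1]$. That framework and its concave extension [Agrawal and Devanur, 2014] can express our problem on a finite set of menus. Their regret grows with the square root of the number of menus and is measured against that set only. Badanidiyuru *et al.* list multi-dimensional price spaces as an open direction.

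For selling $d$ goods, Besbes and Zeevi [2012] obtain a regret exponent that tends to one as $d$ grows. Miao and Wang [2021] obtain $\mathrm{poly}(d)\sqrt N$ under smoothness and concavity. The closest work without such assumptions is by Roth *et al.* [2017]. They learn prices for arbitrary unit-demand buyers with regret $\mathrm{poly}(d,\log N)N^{1-\alpha}$ for a constant $\alpha>0$. Their objective is welfare, so they need not control payments, which is the main difficulty here. Other lines of work treat heterogeneous tasks with bids [Assadi *et al.*, 2015], constant competitive ratios [Charalampopoulos *et al.*, 2025], and the budget pacing of a single bid [Fikioris *et al.*, 2026].

We borrow several ideas. Adjusting prices to inventories is a form of tâtonnement [Cole and Fleischer, 2008]. The hyperbolic-sine update is from Ghai *et al.* [2020]. Recentering between epochs is standard in stochastic optimization [Hazan and Kale, 2014], and scaling steps by accumulated wealth resembles coin betting [Orabona and Pál, 2016]. Our confidence levels follow Audibert and Bubeck [2009]. Condition (S) below is akin to complete accretivity [Bénilan and Crandall, 1991]. The instance in Theorem 10 adapts planted parity constraints [Feldman *et al.*, 2015].

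## 3 Modeling of Crowdsourcing with Many Task Types

### 3.1 Requester and Worker Models

A *project* consists of $a_j$ tasks of type $j$ for each $j\in\{1,\dots,d\}$, where the $a_j$ are positive integers. The requester has budget $B>0$ and meets $N$ independent, identically distributed workers, one at a time. If $n_j$ tasks of type $j$ are completed, the revenue is $\min_j\lfloor n_j/a_j\rfloor$. A mechanism must pay at most $B$ in total, whatever the worker model. We write
$$\rho=B/N,\qquad \|v\|=\sum_j a_j|v_j|,\qquad \Lambda=\ln(100d).$$

A *menu* $p$ gives each type a price $p_j\ge0$ or withdraws it, which we write as $p_j=-\infty$. A menu is *full* if no type is withdrawn. The worker completes a set $X\in\{0,1\}^d$ of offered tasks and is paid their prices. The mechanism observes only $X$. The function $F(p)=\mathbb E[X]$ is unknown.

We have three kinds of worker models in mind.

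- **One type.** Here $d=1$ and $F$ is any nondecreasing function. This covers the models of Hu and Zhang [2017].
- **Single-task workers.** Each worker has a random vector of costs in $\mathbb R\cup\{\infty\}$. The worker takes one task of largest price minus cost, or nothing if all these margins are negative. Logit, probit and mixed logit choice are special cases.
- **Gross-substitutes workers.** Each worker has a random cost function $\kappa$ on sets of tasks, with $\kappa(\emptyset)=0$. The worker takes a set attaining $\varphi(p)=\max_S\{\sum_{j\in S}p_j-\kappa(S)\}$, and $\varphi$ is submodular. Submodularity of $\varphi$ is the standard characterization of gross substitutes [Ausubel and Milgrom, 2002]. Additive costs are a special case.

Ties may be broken arbitrarily.

### 3.2 Key Feature, Optimal Menu and Metric

Our only assumption on $F$ is that, for every menu $p$ and every full menu $u$,
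$$\sum_j (p_j-u_j)^+\big(F_j(p)-F_j(u)\big)\ge0. \tag{S}$$
In words, the types whose prices rose cannot lose supply on average, whatever happened to the other prices.

**Theorem 1.** *All three kinds of worker models satisfy (S).*

*Proof.* For $d=1$, (S) is monotonicity. A single-task worker has $\varphi(p\vee u)=\max\{\varphi(p),\varphi(u)\}$ and $\varphi(p\wedge u)\le\min\{\varphi(p),\varphi(u)\}$, so $\varphi$ is submodular. It remains to treat the third kind. Let $X(p)$ and $X(u)$ be optimal sets, and let $z=(p-u)^+$. Evaluating $X(p)$ at $p\wedge u$ and $X(u)$ at $p\vee u$ gives
$$z\cdot X(p)\ge\varphi(p)-\varphi(p\wedge u)\ge\varphi(p\vee u)-\varphi(u)\ge z\cdot X(u).$$
Take expectations. $\square$

Under a fixed full menu $p$, each project costs $\|p\|$. Its expected revenue is therefore at most
$$U(p)=\min\Big\{N\min_j\frac{F_j(p)}{a_j},\ \frac{B}{\|p\|}\Big\}.$$
For $d=a_1=1$ this is the benchmark of Hu and Zhang. We set $\mathrm{OPT}=\sup_pU(p)$ over full menus. The *regret* $R$ of a mechanism is OPT minus its expected revenue.

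## 4 Indirect Design of the Mechanism

We do not estimate $F$. We first solve an auxiliary problem in which the rate of production is given, and then search over that one number.

### 4.1 Auxiliary Tracking Problem

We are given a rate $r\in(0,1]$, a center $c\in[0,\infty)^d$ and a radius $D\ge0$. Suppose that an unknown menu $p^*$ with $\|c-p^*\|\le D$ produces projects at a rate slightly above $r$. The goal is to produce at rate $r$ while paying little more than $p^*$ would.

An attempt at this problem is called an *epoch*. Let $n_j(t)$ count the tasks of type $j$ completed by the first $t$ workers of the epoch. The *backlog* of type $j$ is
$$b_j(t)=rt-n_j(t)/a_j .$$
The *reserve* is $\rho$ times the number of workers seen since the mechanism began, minus all payments so far. We keep the reserve nonnegative, which enforces the budget.

### 4.2 Tracking Algorithm

The algorithm has an accuracy $\varepsilon\le1/4$ and a confidence $s\ge1000$. Define
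$$\eta=\frac{\varepsilon}{4s},\qquad m=\frac{\Lambda}{\eta^2},\qquad H=\frac{2\Lambda}{\eta}=\frac{\varepsilon m}{2s},\qquad T=\lceil m/r\rceil. \tag{1}$$

> **Algorithm 1: Track$(c,D,r,\varepsilon,s)$**
>
> For $t=0,\dots,T-1$:
> 1. Set $p_j(t)=c_j+\dfrac{D}{d\,a_j}\sinh(\eta\, b_j(t))$ for every $j$. Withdraw type $j$ if this price is negative or $b_j(t)\le-H$.
> 2. If the offered prices sum to more than the reserve, stop with an *alarm*.
> 3. Offer $p(t)$ to the next worker and update the backlogs.
> 4. If some $b_j(t+1)>H$, stop with an *alarm*.

A backlog changes by at most one per worker. Hence $|b_j(t)|\le H+1$ throughout every epoch.

### 4.3 Posted-Price Mechanism

The mechanism is a sequence of *runs*, each testing a guess $q$ of the best rate. Let $K=K(q)$ be the least positive integer with $4^K\Lambda\ge qN$. A run has *levels* $k=1,\dots,K$, with
$$\varepsilon_k=2^{-k-1},\quad s_k=1000+3(K-k),\quad r_k=(1-2\varepsilon_k)q,\quad P_k=\frac{\rho}{(1-\varepsilon_k)q}. \tag{2}$$
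Define $m_k,H_k,T_k$ by (1). Then
$$\varepsilon_km_k=32\Lambda\,2^ks_k^2,\qquad 3.9\,m_k\le m_{k+1}\le4m_k. \tag{3}$$
Since $T_K>N$, level $K$ is never completed.

> **Algorithm 2: Posted-Price Mechanism**
>
> Set $q=1$. Repeat the following run, stopping as soon as all $N$ workers have arrived.
> 1. Compute the parameters (2). Skip $T_1$ workers by withdrawing all types.
> 2. Set $c^1=0$ and $D_1=P_1$.
> 3. For $k=1,2,\dots$, call Track$(c^k,D_k,r_k,\varepsilon_k,s_k)$.
>    - On an alarm, set $q\leftarrow(1-\varepsilon_k)q$ and begin a new run.
>    - Otherwise, let $c^{k+1}_j$ be the average price paid for type $j$ in this epoch, and set $D_{k+1}=\big(P_k-\|c^{k+1}\|+D_k/20\big)^+$.

The averages are defined because a completed epoch has $n_j/a_j\ge m-H>0$. The quantity $P_k-\|c^{k+1}\|$ is the saving per project, and it sets the next radius. The mechanism uses $O(d)$ arithmetic operations per worker.

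## 5 Theoretical Analysis

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d,a,N,B$ and every worker model satisfying (S), Algorithm 2 respects the budget and has regret*
$$R\le C\sqrt{\mathrm{OPT}\cdot\ln(2d)}.$$

Fix any full menu $p^*$, and put $Q=U(p^*)$, $q^*=Q/N\le1$ and $W=\sqrt{\Lambda Q}$. It suffices to show that the expected revenue is at least $Q-O(W)$. We may assume $Q\ge\Lambda$, since otherwise $Q\le W$. By the definition of $U$,
$$F_j(p^*)\ge q^*a_j\ \text{ for all }j,\qquad \|p^*\|\le\rho/q^*. \tag{4}$$
All implicit constants below are absolute.

### 5.1 Guarantee of the Tracking Algorithm

Let $X(t)$ be the response to $p(t)$. Define the *excess* and the *overpayment* by
$$J_t=\|(p(t)-p^*)^+\|,\qquad Z_t=\sum_jX_j(t)\,(p_j(t)-p_j^*)^+ .$$
Write $\mathbb E_t$ for expectation given the history before $X(t)$. By $a_j\ge1$, (S) and (4),
$$0\le Z_t\le J_t,\qquad \mathbb E_tZ_t\ge q^*J_t. \tag{5}$$

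**Theorem 3.** *Suppose $D>0$, $\|c-p^*\|\le D$ and $r\le(1-\varepsilon)q^*$. With probability at least $1-e^{-s}$, every time $t$ reached by the epoch satisfies*
$$\max_jb_j(t)<H,\qquad J_t\le36\Lambda D,\qquad \sum_{i<t}Z_i\le 16mD/s .$$

*Proof.* Put $\beta=D/d$, $e_j=a_j(p^*_j-c_j)$ and $w_j=\beta+|e_j|$, so that $\sum_jw_j\le2D$. Define the nondecreasing functions
$$g_j(b)=(\beta\sinh(\eta b)-e_j)^+,\qquad G_j(b)=\int_{-\infty}^{b+1}g_j .$$
Since $\sinh\Lambda\ge d$, the function $g_j$ vanishes for $b\le-\Lambda/\eta$. It also vanishes when the computed price is negative. Hence $a_j(p_j(t)-p_j^*)^+=g_j(b_j(t))$, whether or not $j$ is withdrawn.

Where $g_j>0$, we have $g_j'=\eta\beta\cosh(\eta b)\le\eta(g_j+w_j)$. Therefore
$$g_j(b+z)+w_j\le e^{\eta z}\big(g_j(b)+w_j\big)\qquad(z\ge0). \tag{6}$$

Our potential is $V_t=\sum_jG_j(b_j(t))$. We need three estimates.

Firstly, $V_0\le(\Lambda/\eta+1)(1+\sinh\eta)D\le2\Lambda D/\eta$.

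Secondly, integrating (6) over $[b-1/\eta,b]$ gives $G_j(b)\ge g_j(b)/(2\eta)-w_j/\eta$. Thus
$$J_t\le2\eta V_t+4D. \tag{7}$$

Thirdly, for $x\in[0,1]$, monotonicity gives
$$G_j(b+r-x)-G_j(b-x)\le r\,g_j(b+2),\qquad G_j(b)-G_j(b-x)\ge x\,g_j(b).$$
Take $x=X_j(t)/a_j$, sum over $j$, and apply (6) with $z=2$. This yields
$$V_{t+1}-V_t\le(1+3\eta)rJ_t+5\eta rD-Z_t. \tag{8}$$

Now let $A=8\Lambda D/\eta$ and
$$Y_t=V_t-V_0-5\eta rDt+\frac\varepsilon4\sum_{i<t}Z_i .$$
Since $rT\le m+1$, we have $V_0+5\eta rDT\le A$. So whenever $Y_t\le A$,
$$V_t+\frac\varepsilon4\sum_{i<t}Z_i\le2A,\qquad\text{and by (7)}\qquad J_t\le36\Lambda D. \tag{9}$$

Set $\lambda=s/A$. Under (9), $\lambda Z_t\le\lambda J_t\le9\varepsilon/8$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$, together with (5), gives
$$\mathbb E_te^{-\lambda(1-\varepsilon/4)Z_t}\le\exp\!\big(-\lambda(1-\tfrac{9\varepsilon}{16})(1-\tfrac\varepsilon4)q^*J_t\big)\le\exp\!\big(-\lambda(1-\tfrac{13\varepsilon}{16})q^*J_t\big).$$
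Also $(1+3\eta)r\le(1-13\varepsilon/16)q^*$, because $\eta\le\varepsilon/16$. By (8), $\mathbb E_te^{\lambda(Y_{t+1}-Y_t)}\le1$ whenever $Y_t\le A$.

Thus $e^{\lambda Y_t}$, stopped when $Y_t>A$ or when the epoch ends, is a nonnegative supermartingale starting at one. By the maximal inequality, $Y_t$ ever exceeds $A$ with probability at most $e^{-s}$.

Outside this event, (9) holds throughout. It gives the bound on $J_t$, and it gives $\sum_{i<t} Z_i\le8A/\varepsilon=16mD/s$. Finally, $\beta\sinh(\eta b_j(t))\le J_t+|e_j|\le37\Lambda D$. Since $37\Lambda d<\sinh(2\Lambda)$, we get $b_j(t)<H$. $\square$

### 5.2 Regret of the Mechanism

We first show that an alarm is reliable evidence that the guess is too high.

**Theorem 4.** *Consider a run with guess $q$, and a level $k\le K$ with $(1-\varepsilon_k)q\le q^*$. Given the history before the run, the probability of an alarm at level $k$ or earlier is at most $2e^{-s_k}$.*

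*Proof.* For each $l\le k$, we have $r_l\le(1-\varepsilon_l)q^*$ and $\|p^*\|\le P_l$. We maintain the following invariant at the start of level $l$:
$$D_l>0,\qquad\|c^l-p^*\|\le D_l,\qquad\text{reserve}\ge m_lD_l/10+(H_l+2)P_l. \tag{10}$$
It holds for $l=1$, because skipping adds $\rho T_1\ge m_1P_1$ to the reserve.

Assume (10), and assume the event of Theorem 3 for this epoch. We drop the index $l$ and use primes for level $l+1$.

*There is no alarm.* The backlogs stay below $H$, so step 4 raises no alarm. For step 2, recall that $n_j(t)\le a_j(rt+H+1)$. The payments to the first $t$ workers, plus the sum of the next offered prices, are therefore at most
$$P(rt+H+1)+0.016\,mD+P+36\Lambda D\le\rho t+(H+2)P+mD/10 .$$
Here we used $rP\le\rho$ and $\Lambda=\eta^2m$. By (10), the reserve suffices.

*The new radius is valid.* Suppose the epoch is completed. Since $n_j/a_j\ge m-H$,
$$\|(c'-p^*)^+\|\le\frac{\sum_iZ_i}{m-H}\le\frac D{50}.$$
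Both $c'$ and $p^*$ are nonnegative, so
$$\|c'-p^*\|=\|p^*\|-\|c'\|+2\|(c'-p^*)^+\|<P-\|c'\|+D/20 .$$
Hence $D'=P-\|c'\|+D/20>0$, and $\|c'-p^*\|\le D'$.

*The new radius is paid for.* Let $M=rT+H+1$, which lies in $[m,2m]$. The epoch paid
$$\sum_jn_jc_j'\le M\|c'\|=M(P-D'+D/20).$$
By (10), the new reserve is at least
$$(\rho-rP)T+mD'\ge\varepsilon mP+mD',$$
since $\rho-rP=\varepsilon qP$ and $qT\ge m$. Moreover $m\ge m'/4$, $P\ge P'$ and $\varepsilon m\ge H'+2$. So (10) holds at the next level.

The total failure probability is at most $\sum_{l\le k}e^{-s_l}\le2e^{-s_k}$. $\square$

The next bound holds on every outcome, whether or not the guess is right. Suppose a run sees $\tau$ workers, including skipped ones. Its *yield* $y$ is the minimum over $j$ of its number of type-$j$ tasks divided by $a_j$. If the workers run out during skipping, we say that the run ends at level 1.

**Theorem 5.** *A run that ends at level $k$ has $y\ge q\tau-33\varepsilon_km_k$. If it ends with an alarm, then also $y\ge(1-132\varepsilon_k)q\tau$.*

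*Proof.* Since $r_l\ge q/2$, we have $qT_l\le3m_l$. If level $l$ sees $t$ workers, then for every $j$ it achieves
$$n_j/a_j\ge r_lt-H_l-1\ge qt-7\varepsilon_lm_l .$$
By (3), $\sum_{l\le k}\varepsilon_lm_l\le3\varepsilon_km_k$. The skipped workers account for at most $qT_1\le12\varepsilon_1m_1$. This proves the first claim.

Before an alarm at level $k$, the run has completed level $k-1$, or the skipping if $k=1$. So $q\tau\ge m_k/4$, which gives the second claim. $\square$

Call $q^*\tau-y$ the *loss* of a run. The revenue is at least the sum of the yields minus one. Thus $Q$ minus the revenue is at most one plus the total loss.

Let $K^*=K(q^*)$. The definition of $K$ and the assumption $Q\ge\Lambda$ give
$$W\le\Lambda2^{K^*}\le2W,\qquad \varepsilon_km_k\le\varepsilon_Km_K=O\big(\sqrt{\Lambda N\max\{q,q^*\}}\big). \tag{11}$$
We split the runs into those with $q\ge q^*$ and those with $q<q^*$.

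**Theorem 6.** *On every outcome, the runs with $q\ge q^*$ have total loss at most $O(W)$.*

*Proof.* By Theorem 5, $y\ge0$ and (11), such a run has loss at most
$$33(q^*/q)\,\varepsilon_km_k=O\big(W\sqrt{q^*/q}\big).$$
This handles the last run. Every other run ends with an alarm, and its loss can be positive only if $(1-132\varepsilon_k)q<q^*$.

If $q>2q^*$, a positive loss requires $\varepsilon_k>1/264$. The guess then falls by a factor of at least $264/263$. These losses are therefore bounded by a geometric series with sum $O(W)$.

If $q\le2q^*$, then $K\le K^*+1$. A positive loss at level $k$ requires $q-q^*<264\varepsilon_kq^*$, and the alarm lowers $q$ by at least $\varepsilon_kq^*$. So there are at most 265 such runs for each $k$. By (3), their total loss is at most
$$O(\Lambda)\sum_{k\le K^*+1}2^k\big(1000+3(K^*+1-k)\big)^2=O(\Lambda2^{K^*})=O(W).\qquad\square$$

**Theorem 7.** *The runs with $q<q^*$ have expected total loss at most $O(W)$.*

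*Proof.* By Theorem 4 with $k=K$, each such run raises an alarm with conditional probability at most $1/2$. So their expected number is at most two.

Each has loss at most $(q^*-q)\tau+O(W)$, by Theorem 5 and (11). Let $q_{\rm fin}$ be the guess of the last run. Since guesses only decrease, it remains to show that $\mathbb E(q^*-q_{\rm fin})^+=O(W/N)$.

Call an alarm at level $k$ *false* if $(1-\varepsilon_k)q<q^*$. Then $(q^*-q_{\rm fin})^+$ is at most the sum of $\varepsilon_kq$ over all false alarms. By Theorem 4, the conditional expected contribution of one run is at most
$$\sum_{k\le K:\ (1-\varepsilon_k)q\le q^*}2e^{-3(K-k)}\varepsilon_kq. \tag{12}$$

If $q<q^*$, then (12) is at most $2q2^{-K}\le2\sqrt{\Lambda q/N}\le2W/N$. There are at most two such runs in expectation.

If $q\ge q^*$, level $k$ appears in (12) only when $q\le(1+2\varepsilon_k)q^*\le2q^*$. In that case $K\in\{K^*,K^*+1\}$, and any alarm lowers the guess by at least $\varepsilon_{K^*+1}q^*$. So level $k$ appears for at most $1+2\varepsilon_k/\varepsilon_{K^*+1}\le2^{K^*+3-k}$ runs. On every outcome, the sum of (12) over these runs is at most
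$$16\,q^*2^{-K^*}\sum_{k\le K^*+1}(4/e^3)^{K^*-k}=O(q^*2^{-K^*})=O(W/N).\qquad\square$$

Theorems 6 and 7 show that the expected revenue is at least $Q-O(W)$. Taking the supremum over $p^*$ proves Theorem 2.

### 5.3 Optimality of the Regret

**Theorem 8.** *Let $d\ge1$, let $N$ be even, and let all $a_j=1$. Every mechanism has an instance with additive costs and $\mathrm{OPT}=N/2$ on which*
$$R=\Omega\big(\min\{\mathrm{OPT},\sqrt{\mathrm{OPT}\ln(2d)}\}\big).$$
*There is a constant $d_0$ such that, for $d\ge d_0$ and $N\ge64\ln d$, the bound also holds against the actual expected revenue of a fixed menu.*

*Proof.* Workers accept when indifferent. Suppose first that $d\ge d_0$ and $N\ge64\ln d$, where $d_0$ is a large integer. Put $\delta=2\sqrt{(\ln d)/N}\le1/4$ and $B=N$.

In instance $I_0$, each type independently costs 0 with probability $1/2+\delta$, and $\infty$ otherwise. Instance $I_j$ differs only in type $j$, which costs 0 with probability $1/2-\delta$, costs 1 with probability $\delta$, and costs $\infty$ otherwise.

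In $I_j$, the menu that pays 1 for type $j$ and 0 for the others attains $\mathrm{OPT}=N/2$ and never exceeds the budget. Under this menu, Hoeffding's inequality gives $\Pr(n_j-n_i>x)\le d^{-2}e^{-x^2/(2N)}$ for $i\ne j$ and $x\ge0$. Its actual expected revenue is therefore at least $N/2-2\sqrt N/d$.

Now fix a mechanism. In $I_0$, offering $p_j\ge1$ costs at least $1/2$ in expectation. So for some $j$ this happens at most $2N/d$ times in expectation. Let $T=\lceil N/400\rceil$, and let $E$ be the event that $p_j\ge1$ in at least half of the first $T$ rounds. Markov's inequality gives $\Pr_0(E)\le1600/d$.

The KL divergence from $I_j$ to $I_0$ over these rounds is at most $22T\delta^2\le\frac14\ln d$. By data processing,
$$\Pr\nolimits_j(E)\,\ln(d/1600)\le\tfrac14\ln d+\ln2,$$
so $\Pr_j(E)\le1/2$. In $I_j$, each round with $p_j<1$ forgoes at least $\delta$ expected tasks of type $j$. Hence $R\ge\delta T/4\ge\sqrt{N\ln d}/800$. This proves both claims in this case.

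If $64\ln d_0\le N<64\ln d$, apply the construction to $\lfloor e^{N/64}\rfloor$ types and give the other types cost 0. This yields $R=\Omega(N)$.

In the remaining cases, $d$ or $N$ is bounded, so $R=\Omega(\sqrt N)$ suffices. Let type 1 cost 1 or $\infty$ with equal probability, let the others cost 0, and set $B=N/2$. Revenue is at most $\min\{N/2,\mathrm{Bin}(N,1/2)\}$, whose mean is $N/2-\Omega(\sqrt N)$. $\square$

## 6 Evaluation Against Stronger Benchmarks

Let DYN be the best expected revenue of a mechanism that knows the worker model. Such a mechanism may mix menus. We first show that OPT is a strong benchmark whenever the two curves cross exactly. Call a full menu $u\neq0$ *clearing* if $F(u)=qa$ with $q=\rho/\|u\|$. In that case $U(u)=qN$.

**Theorem 9.** *Suppose a clearing menu exists.*

*(a) For gross-substitutes workers with nonnegative costs, even a requester who sees all costs and pays exactly those costs has expected revenue at most $2\,\mathrm{OPT}$.*

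*(b) For logit workers, with $F_j(p)=e^{\mu p_j+v_j}/(1+\sum_ie^{\mu p_i+v_i})$ and $\mu>0$, we have $\mathrm{DYN}\le\mathrm{OPT}$. Theorem 2 then holds against every dynamic policy.*

*Proof.* (a) A worker who is assigned the set $S$ has $\kappa(S)\ge\sum_{j\in S}u_j-\varphi(u)$, and $\varphi(u)\le u\cdot X(u)$. Sum over workers and take expectations. This gives $B\ge\|u\|\,\mathbb E[\text{revenue}]-Nu\cdot F(u)$. Since $Nu\cdot F(u)=B$, the expected revenue is at most $2B/\|u\|=2U(u)$.

(b) Put $x=F(p)$ and $x_0=1-\sum_jx_j$. The expected payment is $\Psi(x)=\mu^{-1}\sum_jx_j(\ln(x_j/x_0)-v_j)$. This function is convex, as is well known in logit pricing [Li and Huh, 2011]. Its partial derivatives at $qa$ are $u_j+1/(\mu x_0)>0$.

The average expected response $\bar x$ of any mechanism satisfies $\Psi(\bar x)\le\rho=\Psi(qa)$, by Jensen's inequality. Hence $\nabla\Psi(qa)\cdot(\bar x-qa)\le0$, and $\bar x_j\le qa_j$ for some $j$. The expected revenue is thus at most $qN$. $\square$

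For general worker models, competing with DYN is exponentially harder.

**Theorem 10.** *For every $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. For all large even $d$ there are $N$ and $B$ such that every mechanism has an instance with single-task workers on which*
$$\mathrm{DYN}-\mathbb E[\text{revenue}]\ge e^{\gamma d}N^{1-\alpha}.$$

*Proof.* Let $d=2n$, $L=8^{1/\alpha}$ and all $a_j=1$. Let $\ell$ be the largest even integer with $\ell\le n/(64L^2)$. Set $N=\lceil L^\ell\rceil$ and $\rho=2/3-2^{-\ell}/6$.

*Instances.* The types are pairs $(i,z)$ with $i\le n$ and $z=\pm1$. With probability $1/3$ each, a worker is *absent* (accepts nothing), *cheap* (cost $1/2$) or *dear* (cost 1). A worker who is not absent has a list $w=((i_h,z_h))_{h\le\ell}$ of feasible types. The worker takes the best-paid listed type if its price covers the cost, breaking ties by position in the list.

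In the null instance, the list entries are independent and uniform. For $\sigma\in\{\pm1\}^n$, put $\chi_\sigma(w)=\prod_hz_h\sigma_{i_h}$. In instance $\sigma$, the lists of dear workers instead have density $1-\chi_\sigma(w)$ relative to the uniform distribution.

*An informed mechanism.* Let $p^\sigma$ pay 1 for each type $(i,\sigma_i)$ and $1/2$ for the rest. In instance $\sigma$, every dear list has $\chi_\sigma(w)=-1$. Since $\ell$ is even, the list contains types of both kinds.

So under $p^\sigma$ or $p^{-\sigma}$, every worker who is not absent accepts, and the expected payment is exactly $\rho$. If the two menus are mixed equally, then by symmetry each type is completed with probability $2/(3d)$.

Use this mixture until less than 1 of the budget remains. Without stopping, each count and the total payment have variance at most $N$. Every task costs at least $1/2$, so stopping loses at most $2(\sqrt N+1)$ tasks in expectation. Hence
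$$\mathrm{DYN}\ge\frac{2N}{3d}-(d+4)\sqrt N. \tag{13}$$

*The null instance.* Given a menu, let $\pi$ be the probability that a uniform list contains a price of at least 1. The expected number of tasks per worker is at most $(1+\pi)/3$, and the expected payment is at least $2\pi/3$. So every mechanism completes at most $N/3+B/2=N(2/3-2^{-\ell}/12)$ tasks in expectation.

*Indistinguishability.* Fix a menu, and let $\nu_0$ and $\nu_\sigma$ be the laws of one response. Let $\theta(y)$ be the probability that a dear worker with a uniform list gives response $y$. Then
$$\nu_\sigma(y)-\nu_0(y)=-\tfrac13\,\mathbb E_w\big[\mathbf 1\{w\text{ gives }y\}\chi_\sigma(w)\big].$$
Take $\sigma$ uniform. Then $\mathbb E_\sigma[\chi_\sigma(w)\chi_\sigma(w')]$ vanishes unless $w$ and $w'$ have the same set $S$ of indices of odd multiplicity. For a given $S$, a uniform list has this set with probability
$$\mathbb E_\sigma\Big[\prod_{i\in S}\sigma_i\cdot\Big(\frac1n\sum_i\sigma_i\Big)^{\ell}\Big]\le\mathbb E_\sigma\Big(\frac1n\sum_i\sigma_i\Big)^{\ell}\le(\ell/n)^{\ell/2}.$$
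Therefore $\mathbb E_\sigma(\nu_\sigma(y)-\nu_0(y))^2\le\theta(y)(\ell/n)^{\ell/2}/9$.

Also $\nu_\sigma(y)\ge\theta(y)/3$. For a task $y$ this is due to the cheap workers, and for rejection it is due to the absent ones. Bounding KL by the $\chi^2$ divergence over the $d+1$ responses gives
$$\mathbb E_\sigma\,\mathrm{KL}(\nu_0\|\nu_\sigma)\le d\,(\ell/n)^{\ell/2}.$$

In the chain rule for KL, histories are drawn from the null instance and so do not depend on $\sigma$. Thus some $\sigma$ has transcript divergence at most $Nd(\ell/n)^{\ell/2}\le2d\,8^{-\ell}$. For large $d$, Pinsker's inequality bounds the total variation distance by $2^{-\ell}/24$.

On this instance, the mechanism completes at most $N(2/3-2^{-\ell}/24)$ tasks in expectation, and each project needs $d$ of them. Using (13) and $N\ge N^\alpha\ge8^\ell$, for large $d$ the gap is at least
$$\frac{2^{-\ell}N}{24d}-(d+4)\sqrt N\ \ge\ \frac{2^{-\ell}N}{48d}\ \ge\ \frac{4^\ell}{48d}\,N^{1-\alpha}.$$
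Since $\ell$ grows linearly with $d$, the claim follows. $\square$

The same instances show why fixed proportions matter. If revenue is instead the total number of tasks, the single menu $p^\sigma$ earns at least $2N/3-4\sqrt N$. The exponential lower bound then applies even against the best fixed menu.

## 7 Conclusion and Future Work

We have shown that the minimax regret of budgeted posted pricing for $d$ task types in fixed proportions is of order $\min\{\mathrm{OPT},\sqrt{\mathrm{OPT}\log 2d}\}$, for workers who treat tasks as substitutes. The crossing structure found by Hu and Zhang therefore removes the curse of dimensionality. The curse returns if the benchmark may mix menus, or if the requester simply counts tasks.

The results are theoretical. We have not optimized the constants, which are large, and we allow real-valued prices. Two questions remain open: how the regret changes when prices must be multiples of a minimum payment, and what is achievable when workers regard some tasks as complements.

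## References

[Agrawal and Devanur, 2014] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *Proc. of ACM EC*, 2014.

[Assadi *et al.*, 2015] S. Assadi, J. Hsu, and S. Jabbari. Online assignment of heterogeneous tasks in crowdsourcing markets. In *Proc. of HCOMP*, 2015.

[Audibert and Bubeck, 2009] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proc. of COLT*, 2009.

[Ausubel and Milgrom, 2002] L. M. Ausubel and P. R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), 2002.

[Badanidiyuru *et al.*, 2012] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *Proc. of ACM EC*, 2012.

[Badanidiyuru *et al.*, 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *Proc. of FOCS*, 2013. Full version: arXiv:1305.2545.

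[Bénilan and Crandall, 1991] P. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 1991.

[Besbes and Zeevi, 2012] O. Besbes and A. Zeevi. Blind network revenue management. *Operations Research*, 60(6), 2012.

[Charalampopoulos *et al.*, 2025] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias. A competitive posted-price mechanism for online budget-feasible auctions. arXiv:2502.18265, 2025.

[Cole and Fleischer, 2008] R. Cole and L. Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. In *Proc. of STOC*, 2008.

[Feldman *et al.*, 2015] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *Proc. of STOC*, 2015.

[Fikioris *et al.*, 2026] G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour, and É. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

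[Ghai *et al.*, 2020] U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. In *Proc. of ALT*, 2020.

[Hazan and Kale, 2014] E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

[Hu and Zhang, 2017] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *Proc. of IJCAI*, 2017.

[Li and Huh, 2011] H. Li and W. T. Huh. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management*, 13(4), 2011.

[Miao and Wang, 2021] S. Miao and Y. Wang. Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Working paper, 2021.

[Orabona and Pál, 2016] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *Proc. of NIPS*, 2016.

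[Roth *et al.*, 2017] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. In *Proc. of ACM EC*, 2017. arXiv:1607.05397.

[Singla and Krause, 2013] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *Proc. of WWW*, 2013.
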